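# Existence Analysis of Exact Proximal Point Methods for Non-smooth Equations: Zero, One, Two or Infinitely Many Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how long the Gauss-type proximal point algorithm can be run when each step must have exactly least norm. For globally metrically regular generalized equations on a Banach space $X$, with finite-dimensional range and small proximal parameters, there are three cases. If $X$ is finite-dimensional, exact steps always exist. If $X$ is infinite-dimensional, reflexive and Kadec, the first step exists generically, but some Lipschitz equation admits no two consecutive steps near its solution set. In every other space, some Lipschitz equation admits no step at all.

In infinite-dimensional Hilbert space, differentiability guarantees exactly one more step. The classical proximal point algorithm for a Lipschitz, Fréchet differentiable function can make two steps from a generic point. Yet for each $\alpha<1$ there is a Lipschitz $C^{1,\alpha}$ function for which three steps are impossible, whatever the starting point and step sizes. The same count holds for the Gauss-type algorithm on scalar equations close to a linear one, with a dense set of starting points and a suitably chosen second parameter. A numerical example is included.

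## Keywords

Generalized equation, Metrically regular mapping, Proximal point algorithm, Nearest point, Kadec property, Generic existence.

## 1. Introduction

This paper concerns the exact form of proximal point methods for non-smooth generalized equations. Let $X$ and $Y$ be real Banach spaces; a complex space is regarded as a real one. Let $q:X\to Y$ be continuous and let $Q:X\rightrightarrows Y$ have closed graph. We seek $x\in X$ with

$$0\in F(x):=q(x)+Q(x).\tag{1}$$

This model, due to Robinson [2], covers equations, inequalities and variational inequalities. The proximal point algorithm (PPA) goes back to Martinet [3] and Rockafellar [4]. Aragón Artacho, Dontchev and Geoffroy [5] showed that it generates at least one convergent sequence under metric regularity. The Gauss-type algorithm (G-PPA) selects a short step, so that all its sequences converge. It was studied in [6, 7] and, for non-smooth $q$, in [1].

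Fix a linear operator $L:X\to Y$ with $\|L\|\le1$, and put

$$D(\xi,x)=\{d\in X:\ 0\in \xi Ld+F(x+d)\}.\tag{2}$$

For $X=Y$ and $L=I$ this is the usual proximal subproblem, which is the one computed in [1, Section 4].

**Algorithm 1** (G-PPA)

Step-1: Choose $x_0\in X$, $\xi>0$ and $\eta\ge1$. Set $k=0$.

Step-2: Stop if $0\in F(x_k)$.

Step-3: Choose $\xi_k\in(0,\xi]$ and $d_k\in D(\xi_k,x_k)$ with $\|d_k\|\le\eta\, d(0,D(\xi_k,x_k))$.

Step-4: Set $x_{k+1}=x_k+d_k$, increase $k$ by one and go to Step-2.

We also consider the classical algorithm for a function $f:X\to\mathbb R$.

**Algorithm 2** (PPA)

Step-1: Choose $x_0\in X$. Set $k=0$.

Step-2: Choose $\lambda_k>0$ and a minimizer $x_{k+1}$ of $f+\|\cdot-x_k\|^2/(2\lambda_k)$.

Step-3: Increase $k$ by one and go to Step-2.

Two observations lead to our problem.

(i) For $\eta>1$, Step-3 of Algorithm 1 can be performed whenever $D(\xi_k,x_k)\ne\emptyset$.

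(ii) For $\eta=1$, the *exact* G-PPA, an infimum over a nonconvex set must be attained at every iteration. Algorithm 2 has a similar requirement. The algorithm in [1] allows $\eta=1$, but its convergence theorem assumes $\eta>1$. The value $\eta=1$ is discussed there only when the step set is a singleton.

Much is known about a single minimization. Generic attainment was proved by Stechkin [8], Asplund [9], Ekeland and Lebourg [10], and Borwein and Giles [11]. Lau [12] proved that a generic point has a nearest point in any given nonempty closed subset of a reflexive Kadec space. Konjagin [13] showed that in every other space this can fail on an open set. For a fixed closed set, total failure need not be possible: Borwein and Fitzpatrick [14] found a non-Kadec space in which nearest points are dense in the boundary of every closed set. See [15] for a survey.

These theorems do not apply to an iteration. The second iterate is not ours to perturb, and the set in (2) moves with $x$. We prove the following.

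- Theorem 1 classifies all Banach spaces by the number of exact Gauss steps that can be guaranteed for globally metrically regular problems with finite-dimensional $Y$. This number is $0$, $1$ or $\infty$.
- Theorem 2 constructs, in infinite-dimensional Hilbert space, a $C^{1,\alpha}$ function close to a linear functional for which neither exact algorithm can make three steps. Here $\alpha<1$ is arbitrary.
- Theorem 3 shows that two steps are possible in Hilbert space for differentiable data, under the conditions stated in the abstract.

Thus the assumption $\eta>1$ cannot be removed by choosing a better starting point, even for smooth equations in Hilbert space. To our knowledge, these results are new.

## 2. Notations and Preliminaries

We write $\mathbb B_r(x)$ for a closed ball and $d(x,C)$ for the distance from $x$ to $C$. A set is *$\sigma$-separated* if its distinct points are at distance at least $\sigma$. A property is *generic* if it holds on a dense $G_\delta$ set.

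**Definition 1: Regular problem.** The pair $(F,L)$ is *regular with constant $\kappa$* if $F$ has nonempty closed graph and
$$d(x,F^{-1}(y))\le\kappa\, d(y,F(x))\qquad\text{for all }x\in X,\ y\in Y.$$

**Definition 2: Kadec space.** $X$ is *Kadec* if $x_n\to x$ weakly and $\|x_n\|\to\|x\|$ imply $\|x_n-x\|\to0$.

**Definition 3: Exact step and ball step.** An *exact step* goes from a non-solution $x$ to $x+d$, where $d$ has least norm in $D(\xi,x)$. A *ball step* of a function $\Phi$ goes from $x$ to a point $u\neq x$ that minimizes $\Phi$ on $\mathbb B_{\|u-x\|}(x)$.

A *scalar problem* $(\phi,\ell)$ has $Y=\mathbb R$, $F=\phi$ and $L=\ell$, with $\|\ell\|=1$. Writing $\Phi=\phi+\xi\ell$, we have

$$x+D(\xi,x)=\{u:\Phi(u)=\xi\ell(x)\},\qquad \Phi(x)-\xi\ell(x)=\phi(x).\tag{3}$$

If $\phi$ is continuous and $\phi(u+te)-\phi(u)\ge t/\kappa$ for a unit vector $e$, all $u$ and all $t\ge0$, the problem is regular with constant $\kappa$. Scalar problems also fit the setting $X=Y$, $L=I$: the mapping $x\mapsto\{v\in X:\ell(v)=\phi(x)\}$ has the same solutions, step sets and regularity constant.

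The first lemma is the standard convergence argument; compare [5, 6].

**Lemma 1:** Let $(F,L)$ be regular with constant $\kappa$, and let $0<\xi<1/\kappa$. The sets $S(y)=(F+\xi L)^{-1}(\xi y)$ are nonempty and closed, they are Lipschitz in $y$ for the Hausdorff distance, and $x+D(\xi,x)=S(Lx)$. If $(1+\eta)\kappa\xi<1$, every infinite sequence of Algorithm 1 converges R-linearly to a solution.

**Proof:** By the global Lyusternik–Graves theorem [16], $F+\xi L$ is regular with constant $\kappa/(1-\kappa\xi)$. This gives the assertions about $S$. Since $-\xi_kLd_k\in F(x_{k+1})$, the same theorem gives $\|d_{k+1}\|\le\frac{\eta\kappa\xi}{1-\kappa\xi}\|d_k\|$. The limit is a solution because the graph is closed. ∎

**Lemma 2:** Let $\Phi$ be $\Lambda$-Lipschitz with $\Phi(x)>c$. Let $u$ be a nearest point to $x$ in $\{\Phi=c\}$, and put $R=\|x-u\|$. Then $\Phi>c$ on the open ball of radius $R$ about $x$, and
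$$\Phi(u')\ge c-\Lambda\max\{0,\|u'-x\|-R\}\qquad(u'\in X).$$
In particular, $x\to u$ is a ball step of $\Phi$.

**Proof:** The open ball is connected and misses $\{\Phi=c\}$. For $u'$ outside it, compare $u'$ with its radial projection onto the closed ball. ∎

The next three lemmas are known.

**Lemma 3** ([17, 18, 19])**:** A non-reflexive Banach space has a functional that does not attain its norm. In a nonzero reflexive space:

(a) there are unit vectors $e\in X$ and $\ell\in X^*$ with $\ell(e)=1$ such that $\|x_n\|\le1$ and $\ell(x_n)\to1$ imply $x_n\to e$;

(b) every Lipschitz function is Fréchet subdifferentiable on a dense set.

**Lemma 4** ([9, 20])**:** Let $H$ be a Hilbert space. Let $\theta:H\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and bounded below, with $\theta(u)/\|u\|\to\infty$ as $\|u\|\to\infty$. The conjugate $\theta^*$ is finite, convex and continuous. Its points of Fréchet differentiability form a dense $G_\delta$ set, on which $\nabla\theta^*$ is continuous. Moreover, $\theta^*$ has Fréchet gradient $p$ at $x$ if and only if every minimizing sequence of $\theta-\langle x,\cdot\rangle$ converges to $p$.

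**Lemma 5** ([21, 22])**:** There is an absolute constant $C_0$ with the following property. Let $\Sigma$ be a subset of a Hilbert space $H$. Suppose that $v:\Sigma\to\mathbb R$ and $G:\Sigma\to H$ satisfy
$$\|G(y)-G(z)\|\le M\|y-z\|,\qquad |v(y)-v(z)-\langle G(z),y-z\rangle|\le M\|y-z\|^2 .$$
Then some $f\in C^1(H)$ with $C_0M$-Lipschitz gradient has $f=v$ and $\nabla f=G$ on $\Sigma$.

## 3. Existence Analysis of the Exact G-PPA

The following lemma is the main construction for Banach spaces. It forces every exact step to end at the tip of a cone. From each tip, the next step sees infinitely many tips, each better than the preceding one.

**Lemma 6:** Let $X$ be reflexive and infinite-dimensional. There is a Lipschitz scalar problem $(\phi,\ell)$, regular with constant $2$ and with solution set $\ker\ell$, that has these properties for parameters in $(0,1/8]$. Every exact step $x_0\to x_1$ satisfies $0<|\ell(x_1)|<|\ell(x_0)|/8$. If moreover $|\ell(x_0)|\le1$, no exact step starts at $x_1$.

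**Proof:** Take $e,\ell$ from Lemma 3(a), and put $Z=\ker\ell$. For $\sigma>0$, let
$$\delta(\sigma)=\inf\{\|Re+z\|-R:\ 0\le R\le1,\ z\in Z,\ \|z\|\ge\sigma\}.$$
Then $\delta(\sigma)>0$. Indeed, suppose $\|R_ne+z_n\|-R_n\to0$ and $R_n\to R$. Then $z_n\to0$, by the triangle inequality if $R=0$ and by Lemma 3(a) otherwise. Put
$$\gamma=\min\{1/4,\delta(1/2)/2\},\qquad \varepsilon_k=\gamma2^{-k-3},$$
and let $I_0=[1/2,\infty)$ and $I_k=[2^{-k-1},2^{-k}]$ for $k\ge1$.

For $k=0,1,\dots$, make the following choices in order, ignoring conditions with index $-1$.

1. Choose $0<\sigma_k\le\min\{\varepsilon_k/8,\rho_{k-1}/2\}$ and a maximal $\sigma_k$-separated set $N_k\subset Z$ containing $N_{k-1}\cup T_{k-1}$.
2. Choose $0<\rho_k<\min\{\sigma_k/4,\delta(\sigma_k/2)\}$.
3. Choose a $1/2$-separated sequence of unit vectors $w_{k,n}\in Z$ such that
$$\big|\,\|Re-\rho_kw_{k,n+1}\|-\|Re-\rho_kw_{k,n}\|\,\big|<\varepsilon_k2^{-n-1}/10\qquad(0\le R\le1).\tag{4}$$
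This is possible by Riesz's lemma and the Arzelà–Ascoli theorem.
4. Put $T_k=\{b+\rho_kw_{k,n}:b\in N_k,\ n\ge1\}$.

The set $N_k\cup T_k$ is $\rho_k/2$-separated, so the induction continues. For $z\in Z$ and $t\ge0$, define
$$g(z,t)=\inf_{k,\ n,\ b\in N_k}\big\{\gamma\, d(t,I_k)+\varepsilon_k2^{-n}+4\|z-b-\rho_kw_{k,n}\|\big\}.\tag{5}$$
For $t\in I_k$, maximality of $N_k$ gives $0\le g(z,t)\le\varepsilon_k\le\gamma t/4$. By continuity, $g(z,0)=0$.

Put $\phi(z+te)=t+g(z,t)$ for $t\ge0$, and extend $\phi$ to an odd function on $X$. Since $g$ is $\gamma$-Lipschitz in $t$, the problem is regular with constant $2$. Its solution set is $Z$. For $\xi\le1/8$, the function $\Phi=\phi+\xi\ell$ is $10$-Lipschitz.

Call $k$ *active at* $t\in(0,1]$ if $d(t,I_k)\le t/3$. In that case
$$2^{-k-2}<t<2^{-k+1}.\tag{6}$$
Inactive indices contribute more than $\gamma t/3$ in (5), so they can be discarded.

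By oddness it suffices to consider $x=y+se$ with $y\in Z$ and $s>0$. Every point $z+te$ of $x+D(\xi,x)$ satisfies
$$(1+\xi)t+g(z,t)=\xi s,\qquad 0<t<s/8.\tag{7}$$
This proves the first assertion. From now on let $s\le1$, let $x\to u=z+te$ be an exact step, and put $R'=s-t$.

*The step ends at a tip.* Let $y+t^*e$ satisfy (7). Then $t-t^*\le g(y,t^*)\le\gamma s/32$, so
$$R'\le\|x-u\|\le s-t^*\le(1+\gamma)R'.$$
Since $\gamma<\delta(1/2)$, we obtain $\|y-z\|<R'/2$.

Take a minimizing sequence in (5), with tips $p_i=b+\rho_kw_{k,n}$, and put $a_i=\|z-p_i\|$. Eventually $2a_i\le R'$. The point $u_i=p_i+(t+2a_i)e$ satisfies
$$x-u_i=\Big(1-\frac{2a_i}{R'}\Big)(x-u)+\frac{2a_i}{R'}(y-z)+(z-p_i),$$
and hence $\|x-u_i\|\le\|x-u\|$. Using the same term of (5) at $u_i$ gives
$$\Phi(u_i)\le\Phi(u)+(2+2\xi+2\gamma-4)a_i+o(1)\le\Phi(u)-a_i+o(1).$$
Lemma 2 forces $a_i\to0$. Only finitely many $k$ are active, and each $T_k$ is separated. Consequently
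$$z=b+\rho_kw_{k,n},\qquad g(z,t)=\gamma\, d(t,I_k)+\varepsilon_k2^{-n}\tag{8}$$
for some $k$ active at $t$, some $b\in N_k$ and some $n$.

*No step starts at a tip.* Suppose that $x$ is itself the end of such a step. Then $y\in T_j$ for some $j$ active at $s$. By (6) and $t<s/8$, the index in (8) satisfies $k>j$. Thus $y\in N_k$.

If $b\ne y$, put $u'=y+\rho_kw_{k,n}+te$. Then $\Phi(u')\le\Phi(u)$, while
$$\|x-u'\|\le R'+\rho_k<R'+\delta(\sigma_k/2)\le\|x-u\|.$$
If $b=y$, put $u'=y+\rho_kw_{k,n+1}+te$. Then $\Phi(u')\le\Phi(u)-\varepsilon_k2^{-n-1}$, while (4) gives
$$\|x-u'\|<\|x-u\|+\varepsilon_k2^{-n-1}/10.$$
Both cases contradict Lemma 2. ∎

We can now classify all Banach spaces.

**Theorem 1:** Let $X$ be a Banach space. In the existence assertions, $(F,L)$ is any regular problem with constant $\kappa$ and $\dim Y<\infty$, and $0<\xi<1/\kappa$.

(a) If $\dim X<\infty$, then $D(\xi,x)$ has an element of least norm for every $x$.

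(b) If $X$ is infinite-dimensional, reflexive and Kadec, then $D(\xi,x)$ has an element of least norm for generic $x$. However, there is a Lipschitz scalar problem, regular with constant $2$, for which no two consecutive exact steps with parameters in $(0,1/8]$ start within distance $1$ of the solution set. For this problem, no such step reaches a solution.

(c) If $X$ is not reflexive or not Kadec, there is a Lipschitz scalar problem, regular with constant $2$, that admits no exact step with parameter in $(0,1/8]$.

**Proof:** Part (a) follows from Lemma 1 and compactness. The negative assertion in (b) is Lemma 6.

For the positive assertion in (b), we adapt the subdifferential proof of Lau's theorem in [14]. The function $v(x)=d(x,S(Lx))$ is Lipschitz. Put
$$P_\delta(x)=\{u\in S(Lx):\|x-u\|<v(x)+\delta\}.$$
Let $O_m$ be the set of $x$ for which some $P_\delta(x)$ is covered by finitely many balls of radius less than $1/m$. For $x'$ near $x$, every point of $P_{\delta/2}(x')$ is within $O(\|x-x'\|)$ of $P_\delta(x)$. Hence $O_m$ is open. At a point of $\bigcap_mO_m$, minimizing sequences are totally bounded, so the distance is attained. Conversely, if all minimizing sequences at $x$ have convergent subsequences, then $x\in\bigcap_mO_m$. It remains to find a dense set of such points.

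On each translate of $\ker L$, the set $S(Lx)$ is constant. By Lemma 3(b), the restriction of $v$ to this translate has a Fréchet subgradient $h^*\in(\ker L)^*$ at densely many points $x$. Fix such a point and a minimizing sequence $(u_n)$. For each $\varepsilon>0$ there is $r\in(0,1]$ with
$$\|x-u_n+h\|-h^*(h)\ge v(x)-\varepsilon r\qquad(h\in\ker L,\ \|h\|\le r).$$
The minimax theorem provides $x_n^*\in X^*$ with $\|x_n^*\|\le1$ and
$$x_n^*(x-u_n)-r\,\big\|x_n^*|_{\ker L}-h^*\big\|\ge v(x)-\varepsilon r.$$
By a diagonal choice we may assume $x_n^*|_{\ker L}\to h^*$ and $x_n^*(x-u_n)\to v(x)$.

Since $\ker L$ has finite codimension, a subsequence of $(x_n^*)$ converges in norm to some $x^*$. Along a further subsequence, $x-u_n$ converges weakly to some $w$. Then $x^*(w)=v(x)$, so $\|w\|=\lim\|x-u_n\|$. The Kadec property gives norm convergence. This proves (b).

For (c), if $X$ is not reflexive, take $\phi=\ell$, where $\ell$ does not attain its norm.

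Otherwise, as in Konjagin's theorem [13], we start from a failure of the Kadec property. There are a unit vector $e$ and a weakly null sequence $(w_n)$ with $\inf\|w_n\|>0$ and $\|e+w_n\|\to1$. Choose $\ell$ with $\|\ell\|=\ell(e)=1$. Take norming functionals of the $w_n$, pass to a weakly convergent subsequence, subtract its limit and normalize. This gives a weakly null sequence $(w_n^*)$ with $w_n^*(w_n)=1$. Define
$$h(u)=\inf_n\Big\{\big|\,|w_n^*(u)|-|\ell(u)|\,\big|+\frac{|\ell(u)|}{n}\Big\},\qquad \phi(u)=\ell(u)+c\operatorname{sgn}(\ell(u))\,h(u).\tag{9}$$
The function $h$ is Lipschitz. Since $w_n^*(u)\to0$, it vanishes exactly on $\ker\ell$. Choose $c>0$ with $c\operatorname{Lip}h\le1/2$. Then $\phi$ is odd, Lipschitz and regular with constant $2$.

Let $s=\ell(x)>0$ and $R=s/(1+\xi)$. By (3), every $u\in x+D(\xi,x)$ satisfies $0<\ell(u)<\xi R$. Therefore $\|x-u\|>R$.

Now put $u_n=x-R(e+\xi w_n)$. Convexity gives $\limsup\|x-u_n\|\le R$. Moreover $\ell(u_n)\to\xi R$ and $w_n^*(u_n)\to-\xi R$. Hence $h(u_n)\to0$ and $\Phi(u_n)\to\xi s$. Moving $u_n$ by $o(1)$ along $e$ puts it in $x+D(\xi,x)$. Thus
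$$d(0,D(\xi,x))=\frac{|\ell(x)|}{1+\xi},\tag{10}$$
and this distance is not attained. The case $\ell(x)<0$ follows by oddness. ∎

We turn to smooth data in Hilbert space, where cone tips are no longer available. Let $E=\mathbb Ra\oplus V\oplus W$ be an orthogonal sum, where $\|a\|=1$ and $V,W$ are copies of $\ell_2$. For $f:E\to\mathbb R$ and $\lambda>0$, call $y\to z$ a *$\lambda$-step of $f$* if $z$ minimizes $f-\psi$ on $\mathbb B_R(y)$, where
$$R^2=\lambda^2+\|z-y\|^2,\qquad\psi(u)=\sqrt{R^2-\|u-y\|^2}.$$
Equivalently, $(0,y)\to(-\lambda,z)$ is a ball step of $(\tau,u)\mapsto\tau+f(u)$. If $f$ is differentiable, then
$$y=z+\lambda\nabla f(z).\tag{11}$$
Suppose also that $\|\nabla f\|\le1/2$. On $\mathbb B_{\lambda/4}(z)$ we then have $\psi^2\ge11\lambda^2/16$ and $\|\psi''\|=R^2/\psi^3\le4/\lambda$. Therefore
$$f(z+h)-f(z)-\langle\nabla f(z),h\rangle\ge-\frac2\lambda\|h\|^2\qquad(\|h\|\le\lambda/4).\tag{12}$$

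In the next lemma, a first step is forced onto a Lipschitz graph of infinite codimension. A second step flattens that graph, and no third step can start from the flattened set. The first of these is related to the $C^1$ functions with few proximal subgradients in [23].

**Lemma 7:** Let $0<\alpha<1$ and $n\in\mathbb N$. There are a set $\Omega\subset E$ and bounded Lipschitz functions $f_0,f_1,f_2,f_3$ on $E$, of which $f_1,f_2,f_3$ have $\alpha$-Hölder gradients, with these properties for $\lambda$-steps with any values $\lambda\in[1/n,n]$:

(i) every step of $f_0$ ends in $\Omega$;

(ii) every step of $f_1$ followed by a step of $f_2$ ends in $\Omega$;

(iii) no step of $f_3$ starts in $\Omega$.

**Proof:** We use a number $\theta\in(0,1/9]$ depending only on $\alpha$, and numbers $\varepsilon,\varepsilon'\in(0,1)$ depending only on $n$. They are specified below. The scale $r\le1/(10n)$ is chosen after them.

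*The nets.* Let $P$ and $P_W$ be the orthogonal projections onto $V$ and $W$, and put $P'=I-P$. Define a second Hilbert norm by
$$|y|^2=\|Py\|^2+(\varepsilon\theta)^{-2}\|P'y\|^2.$$
Let $(y_i)$ be dense in $E$. Inductively put $p_i=y_i+v_i$, where $v_i\in V$ is a unit vector orthogonal to $y_i,p_1,\dots,p_{i-1}$. Then $\|P(p_i-p_j)\|\ge1$ for $i\ne j$, and every point of $E$ is within $|\cdot|$-distance $2$ of some $p_i$.

Put $r_k=r\theta^k$ and $N_k=\{r_kp_i:i\ge1\}$ for $k\ge0$. Let $K$ be the set of points lying, for every $k$, within $|\cdot|$-distance $r_k/4$ of a point of $N_k$. For $z\in K$, denote the corresponding point of $N_0$ by $p(z)$.

Starting anywhere and moving successively to nearby points of $N_0,N_1,\dots$, we converge to a point of $K$, because $2r_{k+1}/(1-\theta)\le r_k/4$. Hence every point of $E$ is within distance $3r$ of $K$.

For $z,z'\in K$ with $p(z)=p(z')=p$, we claim that
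$$\|P'(z-p)\|\le\varepsilon r,\qquad\|P'(z-z')\|\le\varepsilon\|P(z-z')\|.\tag{13}$$
The first inequality is immediate. If $z\ne z'$, choose $k\ge1$ with $r_k/2<|z-z'|\le r_{k-1}/2$. The points of $N_k$ associated with $z$ and $z'$ are distinct. Thus $\|P(z-z')\|\ge r_k/2\ge\theta|z-z'|$, which proves the second inequality. Define
$$\Omega=\{y:\ \|y-p\|\le r/3\text{ and }P_W(y-p)=0\text{ for some }p\in N_0\}.$$

*The function $f_0$.* Put $f_0=\frac12d(\cdot,N_0)$, so that $0\le f_0\le r$. In a $\lambda$-step $y\to z$, comparison with $u=y$ gives $R\le\lambda+r$. Hence $\|z-y\|<\lambda/2$, and $\psi$ has Lipschitz constant less than $1/2$ near $z$. If $z\notin N_0$, the infimum of $f_0$ on $\mathbb B_t(z)$ is $f_0(z)-t/2$ for small $t$. This contradicts minimality. So $z\in N_0\subset\Omega$, which proves (i).

*The function $f_1$.* Fix a smooth $\beta:\mathbb R\to[0,1]$ with $\beta(0)=1$ and $\beta=0$ on $[1/16,\infty)$. Put
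$$b(y)=1-\sum_i\beta(|y-p_i|^2),\qquad f_1(y)=\sum_{k\ge0}r_k^{1+\alpha}\,b(y/r_k).$$
In the norm $|\cdot|$, the first two derivatives of $b$ are bounded by an absolute constant $C$. Since $\sum_k\min\{r_k^{\alpha-1}t,r_k^\alpha\}=O(t^\alpha)$, the gradient of $f_1$ is $\alpha$-Hölder. Take $r$ so small that $\|\nabla f_1\|\le1/2$ and $16nr^{1-\alpha}<1$.

We show that every step of $f_1$ ends in $K$. Suppose its end $z$ violates the condition defining $K$ at index $k$. Choose $h$ with $z+h\in N_k$ and $|h|\le2r_k$. The contribution of the $j$-th summand to the left side of (12) is

- equal to $-r_k^{1+\alpha}$ for $j=k$;
- at most $2C\theta^{(k-j)(1-\alpha)}r_k^{1+\alpha}$ for $j<k$;
- at most $(1+2C)\theta^{(j-k)\alpha}r_k^{1+\alpha}$ for $j>k$.

Choose $\theta$ so small that these bounds sum to at most $-r_k^{1+\alpha}/2$. The right side of (12) is at least $-8nr_k^2$. This contradicts the choice of $r$.

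*The function $f_2$.* Let $\varepsilon'\le1/(12n)$ and $c=\varepsilon'r$. For $z\in K$, $p=p(z)$ and $\lambda\in[1/n,n]$, put
$$\zeta=z-\lambda ca-P_W(z-p),\qquad v(\zeta)=c\langle a,\zeta-p\rangle,\qquad G(\zeta)=ca+\lambda^{-1}P_W(z-p).$$
Then $\zeta\in\Omega$ and $z=\zeta+\lambda G(\zeta)$. We check that these data are well defined and satisfy Lemma 5. Let $\zeta'$ come from $(z',\lambda')$, and write $\Delta=\|\zeta-\zeta'\|$.

Suppose first that $p(z)=p(z')$. Since $P(\zeta-\zeta')=P(z-z')$, (13) gives $\|P'(z-z')\|\le\varepsilon\Delta$. The $a$-component then gives $c|\lambda-\lambda'|\le2\Delta$. In particular, $\zeta$ determines $(z,\lambda)$. Also,
$$\|G(\zeta)-G(\zeta')\|\le\varepsilon(n+2n^2/\varepsilon')\Delta.$$
The first-order remainder of $v$ is zero, because $P_W(\zeta-\zeta')=0$.

If $p(z)\ne p(z')$, then $\Delta\ge r/3$. Since $|v|\le cr/3$ and $\|G\|\le c+n\varepsilon r$, both conditions of Lemma 5 hold with constant $9(\varepsilon'+n\varepsilon)$.

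Choose first $\varepsilon'$ and then $\varepsilon$ so small that both constants are at most $1/(2nC_0)$. Lemma 5 gives an extension $f_2$ whose gradient is $1/(2n)$-Lipschitz. Every point of $E$ is within $4r$ of some $\zeta$, so $f_2$ and $\nabla f_2$ are bounded. For $\lambda\le n$, the map $I+\lambda\nabla f_2$ is injective. By (11), a $\lambda$-step of $f_2$ from $z\in K$ can therefore end only at $\zeta$. This proves (ii).

*The function $f_3$.* Let $(w_i)$ be an orthonormal basis of $W$, and put
$$B(y)=\sum_i\frac{i}{i+1}\langle y,w_i\rangle^2.$$
Let $\chi$ be a smooth radial function that equals $1$ on $\mathbb B_{0.4r}(0)$ and vanishes outside $\mathbb B_{0.45r}(0)$. Define
$$f_3(y)=2n\rho^2\sum_{p\in N_0}\chi(y-p)\exp\big(-B(y-p)/\rho^2\big).$$
This function has bounded first and second derivatives, and $\sup\|\nabla f_3\|=O(\rho)$ as $\rho\to0$. Choose $\rho>0$ with $n\sup\|\nabla f_3\|\le r/100$.

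Suppose $y\to z$ is a $\lambda$-step with $y\in\Omega$, and let $p$ be the associated point of $N_0$. By (11), $\|z-y\|\le r/100$. So the cutoff equals $1$ at all points considered below. Put $w=P_W(z-p)=P_W(z-y)$.

If $w\ne0$, then $B(w)<\|w\|^2$. Replacing the component $w$ by $\|w\|w_i$, with $i$ large, lowers $f_3$ and preserves the distance to $y$. This contradicts minimality.

If $w=0$, then $\nabla f_3(z)=0$ and $z=y$. Along $y+tw_1$, the increment of $f_3-\psi$ is $(-n+1/(2\lambda))t^2+o(t^2)$. It is negative for small $t\neq0$, again a contradiction. This proves (iii). ∎

In what follows, $H$ is a Hilbert space, $e\in H$ is a unit vector and $\ell=\langle e,\cdot\rangle$.

**Theorem 2:** Let $\dim H=\infty$, $0<\alpha<1$ and $0<\nu\le1/4$. For $\phi=\ell+g$, consider the exact G-PPA for $(\phi,\ell)$ and Algorithm 2 for $f=\phi$, with arbitrary starting points and arbitrary positive parameters.

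(a) There is a $\nu$-Lipschitz $g$ for which neither algorithm can make two consecutive steps.

(b) There is $g\in C^1(H)$, with
$$\|\nabla g(x)\|\le\nu,\qquad\|\nabla g(x)-\nabla g(y)\|\le\nu\|x-y\|^\alpha,$$
for which neither algorithm can make three consecutive steps.

In both cases, no exact Gauss step ends at a solution.

**Proof:** We prove (b) by an argument that also covers (a). Enumerate by $m\in\mathbb N$ all tuples $(n,\sigma,J_1,J_2,J_3)$, where $n\in\mathbb N$, $\sigma=\pm1$, and the $J_i$ are disjoint compact intervals with rational endpoints. For the $m$-th tuple, write $\sigma_m$ for its sign and $f_{m,i}$ for the functions of Lemma 7. Choose smooth functions $\chi_{m,1},\chi_{m,2},\chi_{m,3}$ on $\mathbb R$, with disjoint compact supports, such that $\chi_{m,i}=1$ on $J_i$.

Decompose $H$ orthogonally as $\mathbb Re\oplus\bigoplus_m(\mathbb R\oplus E)\oplus H'$, with coordinates $(t,(\tau_m,y_m)_m,x')$. Define
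$$g=\sum_m\Big[h_m\tau_m+\sigma_mh_m^2\sum_{i=1}^3\chi_{m,i}(t)\,f_{m,i}(y_m/h_m)\Big].\tag{14}$$
As $h_m\to0$, the gradient of the $m$-th bracket has supremum norm $O(h_m)$ and $\alpha$-Hölder seminorm $O(h_m^{1-\alpha})$. Choose $h_m>0$ so that both, and the absolute value of the bracket at the origin, are at most $\nu2^{-m}$. Then $g$ has the required bounds.

Consider a ball step $x\to u$ of $\Phi=\sigma(\mu\ell+g)$, where $\mu\ge1$ and $\sigma=\pm1$. Its displacement in the variables $(t,(\tau_m))$ is nonzero. Otherwise the points
$$x+\sqrt{1-s^2}\,(u-x)-\sigma s\|u-x\|e$$
would lie in the same ball and have smaller values of $\Phi$ for small $s>0$. In these variables $\Phi$ is $C^1$ with nonzero gradient. The Lagrange rule gives $\lambda>0$ with
$$t(x)-t(u)=\lambda\sigma\big(\mu+\partial_tg(u)\big),\qquad\tau_m(x)-\tau_m(u)=\lambda\sigma h_m\quad\text{for all }m.\tag{15}$$
In particular, $\sigma t$ strictly decreases.

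A step of Algorithm 2 is such a ball step, with $\sigma=\mu=1$; it moves because $\phi$ decreases at a linear rate along $-e$. By (3) and Lemma 2, an exact Gauss step is such a ball step with $\mu=1+\xi_k$ and $\sigma=\operatorname{sgn}\phi(x)$. For this step,
$$\sigma\phi(u)=\sigma\xi_k\,(t(x)-t(u))>0.$$
So it does not reach a solution, and $\sigma$ stays the same along a run.

Suppose that either algorithm makes three steps $x_0\to x_1\to x_2\to x_3$, with multipliers $\lambda_1,\lambda_2,\lambda_3$ in (15). The numbers $t(x_1),t(x_2),t(x_3)$ are distinct. Choose $m$ whose tuple has sign $\sigma$ and satisfies $t(x_i)\in J_i$ and $\lambda_i\in[1/n,n]$ for $i=1,2,3$.

In the $i$-th step, freeze all coordinates except $(\tau_m,y_m)$ at their values in $x_i$. In the variables $\tau=\sigma\tau_m/h_m$ and $y=y_m/h_m$, the function being minimized is $h_m^2(\tau+f_{m,i}(y))$ plus a constant. By (15), $\tau$ decreases by $\lambda_i$. Thus
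$$y_m(x_{i-1})/h_m\ \to\ y_m(x_i)/h_m$$
is a $\lambda_i$-step of $f_{m,i}$, for $i=1,2,3$. This contradicts Lemma 7(ii) and (iii).

For (a), use two intervals in each tuple, and the functions $f_0,f_3$ in (14). The resulting $g$ is $\nu$-Lipschitz and still $C^1$ in $(t,(\tau_m))$. The same argument contradicts Lemma 7(i) and (iii). ∎

The number three in Theorem 2(b) cannot be lowered. To show this, we add a small multiple of the second step's value function to the first minimization. The added term can then be absorbed by moving the starting point.

**Theorem 3:**

(a) Let $f:H\to\mathbb R$ be Lipschitz and Fréchet differentiable, and fix $\lambda_0,\lambda_1>0$. For generic $x_0$, the first two steps of Algorithm 2 exist and are unique.

(b) Let $\phi=\ell+g$, where $g$ is Fréchet differentiable and $1/4$-Lipschitz. Fix $0<\xi_0\le\xi\le1$. For a dense set of $x_0$, the G-PPA for $(\phi,\ell)$ can make two exact steps, with parameters $\xi_0$ and some $\xi_1\in[\xi/3,2\xi/3]$.

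**Proof:** (a) Put $\theta_i=\lambda_if+\frac12\|\cdot\|^2$, and let $G_i$ be the set of points of Fréchet differentiability of $\theta_i^*$. By Lemma 4, both steps exist and are unique on the $G_\delta$ set
$$A=\{x\in G_0:\nabla\theta_0^*(x)\in G_1\}.$$
We prove that $A$ is dense.

Fix $\bar x\in H$ and $0<\tau\le1/2$. Since $\theta_1^*(u)=\frac12\|u\|^2+O(1+\|u\|)$, Lemma 4 applies to $\theta=\theta_0-\tau\theta_1^*$. Choose $x$ within distance $\tau$ of $\bar x$ such that all minimizing sequences of $\theta-\langle x,\cdot\rangle$ converge to a point $p$.

Up to an additive constant, the differentiable function $\theta_0-\langle x,\cdot\rangle$ touches the convex function $\tau\theta_1^*$ from above at $p$. Hence $p\in G_1$. Put $v=\nabla\theta_1^*(p)$. Then
$$\theta_0-\langle x+\tau v,\cdot\rangle=\big[\theta-\langle x,\cdot\rangle\big]+\tau\big[\theta_1^*-\langle v,\cdot\rangle\big].$$
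Both brackets are minimized at $p$. Every minimizing sequence of the left side therefore minimizes the first bracket, and so converges to $p$. By Lemma 4, $x+\tau v\in A$. As $\tau\to0$, the points $p$ and $v$ stay bounded, so $x+\tau v\to\bar x$.

(b) Non-solutions are dense. By symmetry it suffices to approximate a point $\bar x$ with $\phi(\bar x)>0$. Put
$$M=\bar x+D(\xi_0,\bar x),\qquad M_0=M\cap\mathbb B_{2\phi(\bar x)}(\bar x),\qquad m=\xi_0\phi(\bar x)/4.$$
The set $M$ is the graph of a Lipschitz, Fréchet differentiable function over $e^\perp$, and $d(\bar x,M)\le\frac43\phi(\bar x)$. We shall use the inequality
$$\phi(p)\le\phi(u)+\ell(p-u)+\tfrac14\|p-u\|\qquad(p,u\in H).\tag{16}$$
For $p\in M_0$ we have $\phi(p)=\xi_0\ell(\bar x-p)$. Applying (16) to the pair $\bar x,p$ gives $\ell(\bar x-p)\ge\phi(\bar x)/4$. Hence $m\le\phi(p)\le8m$.

*A value function for the second step.* Choose a smooth nondecreasing $\beta\ge m/8$ that is constant on $(-\infty,0]$ and satisfies $\beta(b)=b$ for $b\ge m/4$. Choose a smooth nondecreasing $\Theta$ equal to $0$ on $(-\infty,\xi/3]$ and to $(11m)^2$ on $[2\xi/3,\infty)$. Define
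$$J(p,u)=\|p-u\|^2+\Theta\Big(\frac{\phi(u)}{\beta(\ell(p-u))}\Big),\qquad U(p)=\inf_uJ(p,u).$$
Then $\nabla_pJ=2(p-u)+\gamma e$, where the scalar $\gamma$ is uniformly bounded. Also, $\nabla_pJ$ is $2c$-Lipschitz in $p$, with $c$ independent of $u$. The function $U$ is bounded and continuous.

Suppose that $p\in M_0$ and that $u$ attains $U(p)$. We claim that $p\to u$ is an exact step. Comparison with the zero of $\phi$ on $p+\mathbb Re$ gives
$$U(p)\le\big(\tfrac43\phi(p)\big)^2<(11m)^2=J(p,p).$$
Thus $0<\|p-u\|\le\frac43\phi(p)$, and $\xi_1:=\phi(u)/\beta(\ell(p-u))<2\xi/3$. Also $\xi_1\ge\xi/3$, since otherwise moving $u$ slightly towards $p$ would lower $J$.

By (16), any $u'$ with
$$\|p-u'\|\le\tfrac43\phi(p),\qquad\phi(u')\le\max\{\ell(p-u'),m/4\}$$
has $\ell(p-u')>m/4$. Applied to $u$, this shows that $u\in p+D(\xi_1,p)$. Applied to a point $u'\in p+D(\xi_1,p)$ closer to $p$, it would give $J(p,u')<J(p,u)$. The claim follows.

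*Attainment.* Fix a small $\varepsilon>0$, and then a much smaller $\tau>0$. By Lemma 4 there is $x$ within distance $\tau$ of $\bar x+\varepsilon e$ such that $\|\cdot-x\|^2+\tau U$ attains its minimum on $M_0$, at a point $p$. For small $\varepsilon$ and $\tau$, we have $\|p-\bar x\|<\frac32\phi(\bar x)$.

Let $(u_n)$ be minimizing for $U(p)$, and put $v_n=\nabla_pJ(p,u_n)$. Uniformly for $p'\in M_0$,
$$\|p'-x\|^2-\|p-x\|^2+\tau\langle v_n,p'-p\rangle+\tau c\|p'-p\|^2\ge-o(1).\tag{17}$$
The sequence $(v_n)$ is bounded, and $M$ is Fréchet differentiable at $p$. Taking $p'$ near $p$ in (17) shows that the component of $2(p-x)+\tau v_n$ tangent to $M$ tends to zero in norm. The normal space is one-dimensional, so a subsequence of $(v_n)$ converges, say to $v$. By the formula for $\nabla_pJ$, a further subsequence of $(u_n)$ converges. Hence $U(p)$ is attained, and an exact step starts at $p$.

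*Recovering the starting point.* In the limit, (17) says that $p$ is a nearest point of $M_0$ to
$$x'=\frac{x+\tau cp-\tau v/2}{1+\tau c}.$$
The bounds on $p$ and $v$ do not depend on $\tau$. For small $\tau$ we thus have $\|x'-\bar x\|\le2\varepsilon$ and $\ell(x')>\ell(\bar x)$. For small $\varepsilon$, the point $p$ is then nearest to $x'$ in all of $M$.

The segment from $x'$ to $p$ meets $\{\ell=\ell(\bar x)\}$ at a point $x_0=\bar x+O(\varepsilon)$. The point $p$ is also nearest to $x_0$ in $M$, and $M=x_0+D(\xi_0,x_0)$. So $x_0\to p$ is an exact step. ∎

**Corollary 1:** Let $\dim H=\infty$. Consider the exact G-PPA with $\xi\le1/2$ for the scalar problems $(\ell+g,\ell)$ with $\operatorname{Lip}g\le1/4$. Allow the starting point and the parameters $\xi_k$ to be chosen freely. The largest number of consecutive steps available for every $g$ in a class is as follows.

| Class of $g$ | Number of steps |
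|---|---|
| Lipschitz | $1$ |
| Fréchet differentiable, $C^1$, or $C^{1,\alpha}$ with $0<\alpha<1$ | $2$ |
| $C^{1,1}$ | $\infty$ |

The same table holds for Algorithm 2 with $f=\ell+g$.

**Proof:** The first two rows follow from Theorems 1–3 and Lemma 4. The last row is a familiar consequence of proximal smoothness [24]; here is a direct argument.

Let $\nabla g$ be $c$-Lipschitz, with $c>0$. For $\lambda<1/c$, the subproblems of Algorithm 2 are strongly convex, so they have minimizers.

For the G-PPA, let $0<\phi(x)<1/(4c)$ and $\Phi=\phi+\xi_k\ell$. For $0<\lambda<1/c$, let $u(\lambda)$ minimize $\Phi+\|\cdot-x\|^2/(2\lambda)$. This point is continuous in $\lambda$ and tends to $x$ as $\lambda\to0$. Since $\|\nabla\Phi\|\ge3/4$, it satisfies $\Phi(u(\lambda))\le\Phi(x)-\lambda/4$. Hence some $u(\lambda)$ lies in the level set (3), and it is a nearest point of that set. Finally, (15) and regularity give $0<\phi(u(\lambda))\le\frac23\phi(x)$, so the argument can be repeated. ∎

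## 4. Numerical Test

The following example illustrates Theorem 1(c). All table entries are evaluations of exact formulas.

**Example 1:** Let $X=\mathbb R\times\ell_2$, with norm $\|(t,y)\|=\max\{|t|,\|y\|_2\}$, and let $(e_n)$ be the standard basis of $\ell_2$. Take $\ell(t,y)=t$, $\xi_k=0.1$, $x_0=(1,0)$ and
$$\phi(t,y)=t+0.1\operatorname{sgn}(t)\inf_n\Big\{\big||y_n|-|t|\big|+\frac{|t|}{n}\Big\}.$$
Algorithm 1 cannot leave $x_0$ when $\eta=1$, but it converges linearly when $\eta=1.01$.

**Solution:** This is (9) with $e=(1,0)$ and $w_n=(0,e_n)$. By (10), the infimum of the step lengths at $x_0$ is $10/11$, and it is not attained. The points $(t_n,-t_ne_n)$, where $t_n=n/(11n+1)$, solve the subproblem. Their distances from $x_0$ are $1-t_n$.

**Table 1:** Admissible first steps

| $n$ | $t_n$ | Step length | Smallest admissible $\eta$ |
|---|---|---|---|
| 1 | 0.083333 | 0.916667 | 1.008333 |
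| 10 | 0.090090 | 0.909910 | 1.000901 |
| 100 | 0.090827 | 0.909173 | 1.000091 |
| 1000 | 0.090901 | 0.909099 | 1.000009 |

For $\eta=1.01$, the points $x_k=12^{-k}(1,-e_1)$, $k\ge1$, form an admissible run. By (10), each step is $121/120$ times as long as the infimum.

**Table 2:** A run with $\eta=1.01$

| $k$ | Distance to the solution set | $\phi(x_k)$ |
|---|---|---|
| 0 | 1.000000 | 1.100000 |
| 1 | 0.083333 | 0.091667 |
| 2 | 0.006944 | 0.007639 |
| 3 | 0.000579 | 0.000637 |
| 4 | 0.000048 | 0.000053 |

## 5. Concluding Remarks

For regular problems with finite-dimensional range and small parameters, one exact Gauss step can be guaranteed precisely in reflexive Kadec spaces. A run that never breaks down can be guaranteed precisely in finite-dimensional spaces. In infinite-dimensional Hilbert space, and for the classes in Corollary 1, differentiability guarantees a second step, and no Hölder exponent below one for the gradient guarantees a third.

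Two questions are not settled here. Theorem 3(b) chooses $\xi_1$ after the first step, and we do not know whether it can be prescribed in advance. We also do not know whether Algorithm 2 always has an infinite run for a Lipschitz $C^{1,1}$ function when a large step size is prescribed.
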